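# A Sharp Zero Displacement Theorem for Extragradient-Type Steps on Equilibrium and Inclusion Problems without a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the inertial subgradient extragradient method of Owolabi, Oyewole, Abass and Moshokoa does when its equilibrium problem and its inclusion are each solvable but have no common solution. For exact resolvent steps, the displacement per sweep is known to tend to zero. We prove a sharp counterpart for cyclic steps with relative error $\sigma<1$, which need not be nonexpansive. For $m$ solvable monotone problems in a Hilbert space, with constant step sizes and no relaxation, the asymptotic root mean square displacement is at most $4\sigma\sqrt m\,\mathcal G/(1-\sigma^2)$, where $\mathcal G$ is the least-squares gap between the solution sets. The orbit may be unbounded. We find the optimal constant for every relaxation parameter, and a second optimal constant when monotonicity is weakened to a Minty-type condition. Both bounds allow clipped inertia and a steepest descent term with nonincreasing weights. The monotone bound also allows self-adaptive step sizes if the orbit is bounded. For the method above, with a monotone variational inequality and matched tolerances, the monotone bound is exact when the forward operator need only be monotone on the domain of the backward operator. For globally monotone forward operators it is asymptotically exact as the tolerances tend to zero.

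**2020 Mathematics Subject Classifications:** 47H05, 47J25, 65K15, 90C33

**Key Words and Phrases:** Inconsistent problem, zero displacement theorem, relative error, subgradient extragradient, Tseng's method

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $g$, a Lipschitz operator $B$ and a maximal monotone operator $D$, put
$$Z_1=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\},\qquad Z_2=(B+D)^{-1}(0).$$
Owolabi et al. [1] look for a point of $Z_2$ that solves a strongly monotone equilibrium problem over $Z_1$. Their method chains a subgradient extragradient step [2], a Tseng step [3] and a hybrid steepest descent step [4]. Below, $S$ is the diagonal subgradient of the upper-level bifunction, multiplied by their parameter $\lambda$.

**Algorithm 1** ([1, Algorithm 5]). *Choose $x_0,x_1\in H$, $\gamma_1,r_1>0$ and $\mu,\rho\in(0,1)$.*

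**Step 1.** $w_n=x_n+\theta_n(x_n-x_{n-1})$, *with $\theta_n$ clipped so that* $\|w_n-x_n\|\le\epsilon_n$.

**Step 2.** *Compute*
$$s_n=\arg\min_{y\in C}\{\gamma_ng(w_n,y)+\tfrac12\|y-w_n\|^2\},\qquad t_n=\arg\min_{y\in H_n}\{\gamma_ng(s_n,y)+\tfrac12\|y-w_n\|^2\}.$$
*Here $H_n=\{y:\langle w_n-\gamma_n\zeta_n-s_n,y-s_n\rangle\le0\}$, with $\zeta_n\in\partial_2g(w_n,s_n)$ chosen so that $C\subset H_n$.*

**Step 3.** $v_n=(I+r_nD)^{-1}(t_n-r_nBt_n)$ *and* $u_n=v_n-r_n(Bv_n-Bt_n)$.

**Step 4.** $x_{n+1}=\delta_nw_n+(1-\delta_n)u_n-\alpha_nSu_n$. *With $e_n=g(w_n,t_n)-g(w_n,s_n)-g(s_n,t_n)$, set*
$$\gamma_{n+1}=\min\Big\{\gamma_n,\frac{\mu(\|w_n-s_n\|^2+\|t_n-s_n\|^2)}{2\max\{e_n,0\}}\Big\},\qquad r_{n+1}=\min\Big\{r_n,\frac{\rho\|t_n-v_n\|}{\|Bt_n-Bv_n\|}\Big\}.$$
*A fraction with zero denominator is read as $+\infty$.*

The rule for $\gamma_{n+1}$ is given in the form used in the proof of [1, Lemma 8].

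The analysis in [1] requires a common solution, but neither numerical example there has one. In both, $Bx=5x+3$ and $Dx=3x$, so $Z_2$ consists of the constant $-3/8$. This point is not in $C$ in the first example, and $Z_1=\{0\}$ in the second. The experiments are stopped by the test $\|x_{n+1}-x_n\|\le b$. This raises a question.

> If $Z_1$ and $Z_2$ are nonempty but disjoint, for which tolerances $b$ must the algorithm stop?

For exact steps the answer is every $b>0$. This is the zero displacement theorem, conjectured for cyclic projections in [5] and proved by Bauschke [6]. It was extended to firmly nonexpansive mappings in [7]. Bauschke and Moursi [8] determined the minimal displacement of compositions of averaged mappings. Kohlenbach [9] and Sipoş [10] obtained rates. See also [11] for two resolvents and [12] for a survey.

All these theorems use nonexpansiveness, which extragradient maps can lack [13]. Steps 2 and 3 satisfy instead a relative error condition of the kind introduced by Solodov and Svaiter [14]. Without a common solution the individual steps need not become small, so the errors need not be summable, or even tend to zero. Last-iterate results for cyclic extragradient steps, such as [15], assume a common equilibrium. We know of no displacement theorem for the inconsistent case.

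Our results are as follows.

(i) For any number of solvable monotone problems, we bound the mean square displacement of cyclic relative-error steps (Theorem 2). Either the step sizes and relaxation are eventually constant, or the orbit is bounded and the step sizes have positive limits. Zero relative error gives back Bauschke's theorem.

(ii) Under a Minty-type condition we obtain a larger bound, with no such restriction (Theorem 1).

(iii) Both constants are optimal for every number of problems, every positive relative error and every relaxation parameter (Theorem 3).

(iv) The bounds apply to Algorithm 1 when $\{\alpha_n\}$ is nonincreasing (Corollary 1). For variational inequalities and matched tolerances $\mu,\rho$, the stopping test can fail forever at any level below the monotone bound. In these examples $B$ is monotone on $\operatorname{dom}D$, and on all of $H$ if the tolerances are small enough (Theorem 4).

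The main device is to use the variance of the iterates over a sliding window as a Lyapunov function. It replaces the distance to a common solution.

## 2. Preliminaries

The space $H^m$ carries the product inner product. For a finite set of indices, $\mathrm E$ is the arithmetic mean, and
$$\operatorname{Cov}(a,y)=\mathrm E\langle a-\mathrm Ea,y-\mathrm Ey\rangle,\qquad \operatorname{Var}a=\operatorname{Cov}(a,a).$$
The covariance is half the mean of $\langle a_l-a_{l'},y_l-y_{l'}\rangle$ over all pairs of indices. Hence a $q$-Lipschitz map multiplies the seminorm $\sqrt{\operatorname{Var}}$ by at most $q$.

We use Kirszbraun's theorem: a Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant.

**Lemma 1** (cf. [4]). *Let $S$ be strongly monotone and Lipschitz. There is $\tau>0$ such that, for all small $\alpha\ge0$, the map $I-\alpha S$ is $(1-\tau\alpha)$-Lipschitz and*
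$$((1-\tau\alpha)X+\alpha Y)^2\le(1-\tau\alpha)X^2+\alpha Y^2/\tau\qquad(X,Y\in\mathbb R).$$

*Proof.* Expand $\|x-y-\alpha(Sx-Sy)\|^2$ for the first claim. The second is convexity of the square. ∎

For a maximal monotone $A$, write $v\in A^\varepsilon y$ if $\langle v-v',y-y'\rangle\ge-\varepsilon$ whenever $v'\in Ay'$. The next lemma is part of the transportation formula [16], used for ergodic estimates in [17].

**Lemma 2.** *If $v_l\in A^{\varepsilon_l}y_l$ for finitely many $l$, then $\operatorname{Cov}(v,y)\ge-\mathrm E\varepsilon$.*

*Proof.* Put $\hat\varepsilon=\operatorname{Cov}(v,y)+\mathrm E\varepsilon$. Averaging gives $\langle \mathrm Ev-v',\mathrm Ey-y'\rangle\ge-\hat\varepsilon$ whenever $v'\in Ay'$. If $\hat\varepsilon<0$, maximality gives $\mathrm Ev\in A(\mathrm Ey)$, and this pair violates the inequality. ∎

## 3. The Method under Study

Fix $m\ge2$ and nonempty sets $Z_1,\dots,Z_m\subset H$. Their gap $\mathcal G$ is defined by
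$$\mathcal G^2=\inf_{x\in H}\sum_{j=1}^m\operatorname{dist}^2(x,Z_j).$$
For $m=2$ we have $\mathcal G^2=d^2/2$, where $d=\operatorname{dist}(Z_1,Z_2)$.

**Algorithm 2.** *Given $w_n$, put $w_n^0=w_n$.*

**Step 1.** *For $j=1,\dots,m$, use a step size $\gamma_n^j>0$ to produce the next point $w_n^j$, an auxiliary point $y_n^j$ and a number $\varepsilon_n^j\ge0$.*

**Step 2.** *Put*
$$z_n=w_n^0-w_n^m,\qquad \hat w_n=w_n-(1-\delta_n)z_n,\qquad w_{n+1}=\hat w_n-\alpha_n(S\hat w_n+\xi_n).$$

We write
$$a_n^j=w_n^{j-1}-w_n^j,\qquad c_n^j=\tfrac12(w_n^{j-1}+w_n^j)-y_n^j,\qquad \varepsilon_n=\sum_j\varepsilon_n^j,$$
and regard $a_n,c_n,y_n$ as elements of $H^m$. Thus $z_n=\sum_ja_n^j$.

**Assumption 1.** *For each $j$, condition (Z) holds. Condition (M) is assumed only where stated.*

(Z) $\langle a_n^j,y_n^j-p\rangle\ge-\varepsilon_n^j$ *for all $n$ and all $p\in Z_j$.*

(M) $\operatorname{Cov}(a^j/\gamma^j,y^j)\ge-\mathrm E(\varepsilon^j/\gamma^j)$ *over every finite set of indices $n$.*

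**Assumption 2.** *There is $\sigma\in[0,1)$ such that, for all $j$ and all large $n$,*
$$\|w_n^j-y_n^j\|^2+(1+\sigma^2)\varepsilon_n^j\le\sigma^2\|w_n^{j-1}-y_n^j\|^2.$$
*We say that* (R) *holds if this remains true with $2\varepsilon_n^j$ in place of $(1+\sigma^2)\varepsilon_n^j$.*

**Assumption 3.** *The operator $S$ is strongly monotone and Lipschitz. The numbers $\alpha_n\ge0$ are nonincreasing and tend to $0$. The numbers $\delta_n\in[0,1)$ tend to $\delta<1$. Finally, $\|\xi_n\|=O(1+\|z_n\|)$.*

**Remark 1.** A hybrid proximal extragradient step [14] for a maximal monotone $A_j$ consists of (R) together with $a_n^j/\gamma_n^j\in A_j^{\varepsilon_n^j/\gamma_n^j}y_n^j$. It satisfies (Z) with $Z_j=A_j^{-1}(0)$, and (M) by Lemma 2. The choice $\alpha_n\equiv\delta_n\equiv0$ gives the plain cyclic iteration.

For Algorithm 1 we use the following hypotheses.

**Assumption 4.**

(i) *$g(x,x)=0$, each $g(x,\cdot)$ is convex and continuous on $H$, and $g(x,p)\le0$ for $x\in C$, $p\in Z_1$.*

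(ii) *$g(x,z)-g(x,y)-g(y,z)\le L_g(\|x-y\|^2+\|y-z\|^2)$ on $H$, for some $L_g>0$.*

(iii) *$D$ is maximal monotone, and $B$ is $L$-Lipschitz on $H$ and monotone on $\operatorname{dom}D$.*

(iv) *$Z_1$ and $Z_2$ are nonempty. The data $S,\alpha_n,\delta_n$ are as in Assumption 3, with $\alpha_n>0$ and $\epsilon_n=O(\alpha_n)$.*

## 4. Convergence Analysis

Throughout, put
$$k=\frac{1+\sigma^2}{1-\sigma^2},\qquad \kappa=k+\sqrt{k^2-1}=\frac{1+\sigma}{1-\sigma},\qquad \Delta^2=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\|z_n\|^2 .$$
The letter $M$ denotes positive constants that may change from line to line. Since $\Delta$ is asymptotic, we discard finitely many indices whenever convenient.

Fix $x\in H$ and $p=(p^j)\in\prod_jZ_j$. Translate so that $x=0$, and put $G=\|p\|$. The infimum of $G$ over all choices is $\mathcal G$, so it suffices to prove our bounds with $G$ in place of $\mathcal G$.

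**Lemma 3.** *Let Assumption 2 hold and put $P_n=\langle a_n,c_n\rangle-\varepsilon_n$. Then*
$$\|c_n\|^2+\tfrac14\|a_n\|^2\le kP_n, \tag{1}$$
*and under* (R) *one may add $\varepsilon_n$ on the left. Moreover, $\|a_n\|^2\le2\kappa P_n$ and $\varepsilon_n\le kP_n$. For every real $\delta'$,*
$$\|w_n\|^2-\|w_n-(1-\delta')z_n\|^2=2(1-\delta')\Big[\langle a_n,c_n\rangle+\langle a_n,y_n\rangle+\frac{\delta'}2\|z_n\|^2\Big]. \tag{2}$$

*Proof.* We have $w^j-y^j=c^j-a^j/2$ and $w^{j-1}-y^j=c^j+a^j/2$. Expanding the squares shows that Assumption 2 is equivalent to
$$\|c^j\|^2+\tfrac14\|a^j\|^2\le k(\langle a^j,c^j\rangle-\varepsilon^j). \tag{3}$$
Likewise, (R) is equivalent to (3) with $\varepsilon^j$ added on the left. Summing over $j$ gives (1).

Since $P_n\ge0$, we get $\varepsilon_n\le\|a_n\|\|c_n\|\le kP_n$. If $a_n\neq0$, then $P_n\le\|a_n\|\|c_n\|$ and (1) show that $X=P_n/\|a_n\|^2$ satisfies $X^2+\frac14\le kX$. Hence $X\ge1/(2\kappa)$.

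Finally, summing $\|w^{j-1}\|^2-\|w^j\|^2=2\langle a^j,c^j+y^j\rangle$ gives
$$2\langle w_n,z_n\rangle-\|z_n\|^2=2\langle a_n,c_n+y_n\rangle,$$
from which (2) follows. ∎

**Lemma 4.** *Under Assumptions 1–3,*
$$\|w_n\|^2\le Mn,\quad \alpha_n\|w_n\|^2\le M,\quad P_n\le M(1+\|w_n\|^2),\quad \sum_{n\le N}P_n\le MN. \tag{4}$$
*Furthermore,*
$$w_{n+1}=w_n-(1-\delta)z_n+\varrho_n, \tag{5}$$
$$\|w_{n+1}\|^2\le\|w_n\|^2-2(1-\delta)\Big[P_n+\frac\delta2\|z_n\|^2+\langle a_n,p\rangle\Big]+o_n, \tag{6}$$
*where $\|\varrho_n\|^2$ and $o_n\ge0$ have Cesàro limit $0$. If $\{w_n\}$ is bounded, then $\varrho_n\to0$.*

*Proof.* By (2) and (Z),
$$\|\hat w_n\|^2\le\|w_n\|^2-2(1-\delta_n)\Big[P_n+\frac{\delta_n}2\|z_n\|^2+\langle a_n,p\rangle\Big]. \tag{7}$$
Since $|\langle a_n,p\rangle|\le P_n/2+\kappa G^2$, this gives
$$\|\hat w_n\|^2\le\|w_n\|^2-(1-\delta_n)P_n+M.$$
The third estimate in (4) follows.

By Lemma 1 and $\|z_n\|^2\le MP_n$,
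$$\|w_{n+1}\|^2\le(1-\tau\alpha_n)\|\hat w_n\|^2+M\alpha_n(1+P_n). \tag{8}$$
Thus, for large $n$,
$$\|w_{n+1}\|^2\le(1-\tau\alpha_n)\|w_n\|^2-\tfrac12(1-\delta)P_n+M. \tag{9}$$
Summation gives the first and last estimates in (4). The second follows by induction, because $\alpha_{n+1}\le\alpha_n$.

We now have
$$\|S\hat w_n+\xi_n\|\le M(1+\|w_n\|), \tag{10}$$
so $\|w_{n+1}-\hat w_n\|\le M\sqrt{\alpha_n}$. Equation (5) holds with $\varrho_n=w_{n+1}-\hat w_n+(\delta_n-\delta)z_n$. By (7) and (8), inequality (6) holds with $o_n=M(\alpha_n+|\delta_n-\delta|)(1+P_n)$. The claims about $\varrho_n$ and $o_n$ follow from (4). ∎

**Lemma 5.** *Under Assumption 4, Algorithm 1 is an instance of Algorithm 2 with $m=2$, and its step sizes have positive limits. Assumptions 1 and 3 hold. Inequality (3) holds for large $n$ with any constant larger than*
$$\max\Big\{\frac1{1-\mu},\frac{1+\rho^2}{1-\rho^2}\Big\}. \tag{11}$$
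*If $g$ is monotone on $C$, then* (M) *holds. If $g(x,y)=\langle Fx,y-x\rangle$, then $\varepsilon_n=0$.*

*Proof.* The step sizes are nonincreasing, with $\gamma_n\ge\min\{\gamma_1,\mu/(2L_g)\}$ and $r_n\ge\min\{r_1,\rho/L\}$. Take $(w_n^1,w_n^2)=(t_n,u_n)$ and $(y_n^1,y_n^2)=(s_n,v_n)$. Put
$$\varepsilon_n^1=\langle w_n-t_n,t_n-s_n\rangle-\gamma_ng(s_n,t_n),\qquad\varepsilon_n^2=0.$$

The optimality condition for $t_n$ gives
$$\gamma_ng(s_n,y)\ge\langle a_n^1,y-s_n\rangle-\varepsilon_n^1\qquad(y\in C).$$
Taking $y=s_n$ shows $\varepsilon_n^1\ge0$, and taking $y\in Z_1$ gives (Z). If $g$ is monotone on $C$, apply the inequality at two indices and add:
$$\langle a_n^1/\gamma_n-a_l^1/\gamma_l,\ s_n-s_l\rangle\ge-\varepsilon_n^1/\gamma_n-\varepsilon_l^1/\gamma_l .$$
Averaging over pairs gives (M).

Since $t_n\in H_n$, we have $\langle w_n-s_n,t_n-s_n\rangle\le\gamma_n(g(w_n,t_n)-g(w_n,s_n))$. Therefore, with $\mu_n=\mu\gamma_n/\gamma_{n+1}\to\mu$,
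$$2\|t_n-s_n\|^2+2\varepsilon_n^1\le2\gamma_ne_n\le\mu_n(\|w_n-s_n\|^2+\|t_n-s_n\|^2).$$
For large $n$ this is (3) with constant $1/(1-\mu_n)$.

If $g(x,y)=\langle Fx,y-x\rangle$, then $t_n$ is the projection of $w_n-\gamma_nFs_n$ onto $H_n$, and $\varepsilon_n^1=\langle w_n-\gamma_nFs_n-t_n,t_n-s_n\rangle$. Either the first factor vanishes, or it is normal to the boundary hyperplane of $H_n$, which then contains $t_n$ and $s_n$. So $\varepsilon_n^1=0$.

For Step 3, we have $a_n^2\in r_n(B+D)v_n$ and $\|u_n-v_n\|\le\rho(r_n/r_{n+1})\|t_n-v_n\|$. These give (Z), (M) and (3) for $j=2$.

Finally, take $\xi_n=Su_n-S\hat w_n-(w_{n+1}-x_{n+1})/\alpha_n$. Assumption 3 holds because $\hat w_n-u_n=\delta_nz_n$ and $\epsilon_{n+1}=O(\alpha_n)$. ∎

**Theorem 1.** *Under Assumptions 1–3,*
$$\Delta^2\le\frac{m\kappa^2}{1+m\kappa\delta}\,\mathcal G^2 .$$

*Proof.* Average over $1\le n\le N$, and put $W=\mathrm E\|z\|^2$ and $A=\|\mathrm Ea\|$. By (4) and (5), $\mathrm Ez\to0$. Hence
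$$\mathrm E\|a\|^2\ge A^2+\tfrac1m\operatorname{Var}z=A^2+W/m-o(1).$$
Summing (6) and using $P_n\ge\|a_n\|^2/(2\kappa)$ gives
$$A^2+(1/m+\kappa\delta)W\le2\kappa AG+o(1).$$
Now use $2\kappa AG-A^2\le\kappa^2G^2$. ∎

This bound does not vanish at $\sigma=0$. Monotonicity gives one that does.

**Theorem 2.** *Let Assumptions 1–3 and* (M) *hold, together with one of the following:*

(A) *$\{w_n\}$ is bounded and each $\{\gamma_n^j\}_n$ has a positive limit;*

(B) *$\{\delta_n\}$ and each $\{\gamma_n^j\}_n$ are eventually constant.*

*Then*
$$\Delta^2\le\frac{4m(k^2-1)}{1-\vartheta^2+2m\delta(k+\vartheta)}\,\mathcal G^2 \tag{12}$$
*holds with $\vartheta=0$. Under* (R) *it holds with $\vartheta=\min\{1,m\delta\}$, that is,*
$$\Delta^2\le\frac{4m(k^2-1)}{1+2km\delta+m^2\delta^2}\,\mathcal G^2\quad\text{if }\delta\le\frac1m,\qquad \Delta^2\le\frac{2(k-1)}{\delta}\,\mathcal G^2\quad\text{if }\delta\ge\frac1m .$$

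*Proof.* Fix $K\ge1$, and for large $N$ put $T=\lceil K\sqrt N\rceil\le N$. Let $\mathrm E_n$, $\operatorname{Cov}_n$ and $\operatorname{Var}_n$ refer to the window $\{n,\dots,n+T-1\}$. Put $V_n=\operatorname{Var}_nw$. Constants $M$ do not depend on $K$ or $N$.

*Step 1: the window variance is a Lyapunov function.* We claim that, for $1\le n\le N$,
$$V_{n+1}\le V_n-2(1-\delta)\Big[\operatorname{Cov}_n(a,c)-\mathrm E_n\varepsilon+\frac\delta2\operatorname{Var}_nz\Big]+\mathrm{err}_n,\qquad\sum_{n\le N}\mathrm{err}_n=o(N). \tag{13}$$
The vectors in (2) depend linearly on the points $w^j,y^j$, so (2) also holds after subtracting window means. Averaging it over the window gives
$$V_n-\operatorname{Var}_n(w-(1-\delta)z)=2(1-\delta)\Big[\operatorname{Cov}_n(a,c)+\operatorname{Cov}_n(a,y)+\frac\delta2\operatorname{Var}_nz\Big]. \tag{14}$$

In case (A), the sequences $a_n,c_n,y_n,\varepsilon_n$ are bounded, by Lemmas 3 and 4. So (M) and (5) give
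$$\operatorname{Cov}_n(a,y)\ge-\mathrm E_n\varepsilon-o(1),\qquad V_{n+1}\le\operatorname{Var}_n(w-(1-\delta)z)+o(1)$$
as $n\to\infty$, uniformly in $T$. This proves (13).

In case (B), we have $\operatorname{Cov}_n(a,y)\ge-\mathrm E_n\varepsilon$ and $w-(1-\delta)z=\hat w$. Put $\alpha=\alpha_{n+T}$. For $l$ in the window,
$$w_{l+1}=(I-\alpha S)\hat w_l-\alpha\xi_l-(\alpha_l-\alpha)(S\hat w_l+\xi_l).$$
If $\alpha_l=0$, the last term vanishes. Otherwise, by (4) and (10), its norm is at most
$$M(\alpha_l-\alpha)\alpha_l^{-1/2}\le 2M(\sqrt{\alpha_n}-\sqrt{\alpha_{n+T}})=:h_n.$$
Consequently
$$\sqrt{V_{n+1}}\le(1-\tau\alpha)\sqrt{\operatorname{Var}_n\hat w}+\alpha\sqrt{\mathrm E_n\|\xi\|^2}+h_n .$$
For nonnegative numbers, $X\le Y+h$ implies $X^2\le Y^2+2hX$. Using this, Lemma 1 and $V_{n+1}\le MN$, we obtain
$$V_{n+1}\le\operatorname{Var}_n\hat w+M\alpha\,\mathrm E_n(1+P)+Mh_n\sqrt N .$$
The middle terms sum to at most $M\sum_{l\le2N}\alpha_l(1+P_l)=o(N)$. Also
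$$\sum_{n\le N}h_n\le M\sum_{n\le T}\sqrt{\alpha_n}=o(\sqrt N).$$
Together with (14), this proves (13).

*Step 2: three averaged inequalities.* Let $\mathbb E$ denote the mean over $l$ in the $n$th window, followed by the mean over $1\le n\le N$. Write $\bar a=\mathrm E_na$ and $\tilde a=a_l-\bar a$, and similarly for $c$ and $z$. Put
$$W=\mathbb E\|z\|^2,\quad A=(\mathbb E\|\bar a\|^2)^{1/2},\quad \Gamma=(\mathbb E\|\bar c\|^2)^{1/2},\quad Q=\mathbb EP+\frac\delta2W.$$
We write $\lesssim$ for an inequality valid up to an additive error $MK^{-2}+o(1)$ as $N\to\infty$.

Summing (5) over a window gives $(1-\delta)\bar z=(w_n-w_{n+T})/T+\mathrm E_n\varrho$. Hence $\mathbb E\|\bar z\|^2\lesssim0$ by (4), and
$$W\lesssim\mathbb E\|\tilde z\|^2\le m\,\mathbb E\|\tilde a\|^2. \tag{15}$$
Sum (13) over $n$. Since $V_1\le MT=o(N)$, we obtain
$$\mathbb E(\langle\tilde a,\tilde c\rangle-\varepsilon)\lesssim-\frac\delta2W. \tag{16}$$
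In particular $Q\lesssim\mathbb E\langle\bar a,\bar c\rangle\le A\Gamma$.

For each $0\le i<T$, sum (6) from $1+i$ to $N+i$, and then average over $i$. The initial terms satisfy $\|w_{1+i}\|^2\le MT$, so $Q\lesssim-\mathbb E\langle\bar a,p\rangle\le AG$. With $\ell=\min\{\Gamma,G\}$, we conclude that
$$Q\lesssim A\ell. \tag{17}$$

*Step 3: conclusion.* Suppose (R) holds and let $\vartheta\in[0,1]$. Averaging (1) gives
$$\Gamma^2+\tfrac14A^2+\mathbb E\big(\|\tilde c\|^2+\tfrac14\|\tilde a\|^2+\varepsilon\big)\le kQ-\frac{k\delta}2W. \tag{18}$$
Since $\|\tilde c+\frac\vartheta2\tilde a\|^2+(1-\vartheta)\varepsilon\ge0$, we have
$$\|\tilde c\|^2+\tfrac14\|\tilde a\|^2+\varepsilon\ge\frac{1-\vartheta^2}4\|\tilde a\|^2-\vartheta(\langle\tilde a,\tilde c\rangle-\varepsilon).$$
For $\vartheta=0$, the term $\varepsilon$ on the left is needed neither here nor in (18), so (R) is not required. Inserting (15)–(17) into (18) yields
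$$\Big(\frac{1-\vartheta^2}{4m}+\frac{(k+\vartheta)\delta}2\Big)W\lesssim kA\ell-\tfrac14A^2-\ell^2\le(k^2-1)\ell^2\le(k^2-1)G^2.$$
Every index in $[T,N]$ has weight $1/N$ in $\mathbb E$. By (4),
$$\frac1N\sum_{n\le N}\|z_n\|^2\le W+MT/N.$$
Let $N\to\infty$ and then $K\to\infty$. ∎

**Remark 2.** For a plain cyclic composition of resolvents, $\sigma=0$ and $\|z_n\|$ is nonincreasing. Theorem 2 then gives $z_n\to0$. This recovers [6], and the case of [7] in which each mapping has a fixed point.

**Corollary 1.** *Let Assumption 4 hold. Let $k$ be the number (11), $\kappa=k+\sqrt{k^2-1}$ and $d=\operatorname{dist}(Z_1,Z_2)$. For Algorithm 1, put*
$$\Theta^2=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\|x_{n+1}-x_n\|^2.$$

(i) *We have $\Theta\le(1-\delta)\kappa d/\sqrt{1+2\kappa\delta}$.*

(ii) *Suppose $g$ is monotone on $C$, and either $\{x_n\}$ is bounded or $\gamma_n,r_n,\delta_n$ are eventually constant. Then*
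$$\Theta\le2(1-\delta)\,d\,\sqrt{\frac{k^2-1}{1-\vartheta^2+4\delta(k+\vartheta)}} \tag{19}$$
*with $\vartheta=0$. If $g(x,y)=\langle Fx,y-x\rangle$, one may take $\vartheta=\min\{1,2\delta\}$.*

*For every $b>\Theta$, the test $\|x_{n+1}-x_n\|\le b$ is met on a set of indices of lower density at least $1-\Theta^2/b^2$.*

*Proof.* By (5) and $w_n-x_n\to0$, we have $\Theta=(1-\delta)\Delta$. Apply Lemma 5 and Theorems 1 and 2 with a constant larger than $k$, and let it decrease to $k$. The last claim is Markov's inequality. ∎

The step sizes are constant if $\gamma_1\le\mu/(2L_g)$ and $r_1\le\rho/L$. The orbit is bounded if $C$ is bounded. Indeed, $w_n=s_n+c_n^1+a_n^1/2$ then gives $\|w_n\|^2\le M(1+P_n)$, and (9) applies.

## 5. Extremal Examples

In the examples, the steps oscillate across the gap between the solution sets. The relative error allowed by this oscillation sustains a slow rotation in the remaining coordinates. Complex spaces are regarded as real Hilbert spaces.

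**Theorem 3.** *Let $m\ge2$, $\sigma\in(0,1)$ and $\delta\in[0,1)$. The constant in Theorem 1 cannot be reduced. Neither can the constant in (12) with $\vartheta=\min\{1,m\delta\}$, even for maximal monotone operators with affine graphs. In both cases one may take $\dim H=2m+2$, $\alpha_n=\varepsilon_n=0$, $\delta_n=\delta$, unit step sizes and constant $\|z_n\|$.*

*Proof.* Write the points of $H=\mathbb C^m\times\mathbb C$ as $(\zeta,h)$.

*First components.* For real $\vartheta$ and $x$, put
$$Y_\vartheta(x)=\big(1+\mathrm i\tfrac{1-\vartheta}2x\big)^{-1},\qquad\phi_\vartheta(x)=1-\mathrm ixY_\vartheta(x).$$
The scalar step $\zeta\mapsto\phi_\vartheta(x)\zeta$, with auxiliary point $y=Y_\vartheta(x)\zeta$, has $a=\mathrm ixy$ and $c=-\frac\vartheta2a$. Also $|\phi_\vartheta(x)|^2=1+\vartheta x^2+O(x^4)$.

Take weights $\beta_j>0$ with sum $1$, indexed modulo $m$, and put $\beta=\sum_j\beta_j^2$. For small $\omega>0$, let $\Omega_j=\omega\operatorname{diag}(\beta_{j+l})_{l=1}^m$. In step $j$, apply the scalar step with $x=\omega\beta_{j+l}$ to coordinate $l$.

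A sweep multiplies every coordinate by $\Pi=\prod_j\phi_\vartheta(\omega\beta_j)=1-\mathrm i\omega+O(\omega^2)$. We have
$$|\delta+(1-\delta)\Pi|^2=1+(1-\delta)\big(|\Pi|^2-1-\delta|1-\Pi|^2\big)=1+(1-\delta)\omega^2\big(\vartheta\beta-\delta+O(\omega)\big). \tag{20}$$
By the intermediate value theorem, there is $\vartheta_\omega$ for which (20) equals $1$, with $\vartheta_\omega\to\delta/\beta$ as $\omega\to0$. Use this value of $\vartheta$.

Given $\Delta_0>0$, start with all coordinates of modulus $R=\Delta_0/(\sqrt m\,|1-\Pi|)$. These moduli are preserved, and the first component of $z_n$ has norm $\Delta_0$. Let $\mathsf a^j$ be the first component of $a_n^j$. Its norm is independent of $n$, and $\|\mathsf a^j\|^2\to\beta\Delta_0^2/m$ as $\omega\to0$.

*The monotone case.* Choose the weights so that $\beta=\max\{1/m,\delta\}$. Then $\vartheta_\omega\to\vartheta_*:=\min\{1,m\delta\}$. Put
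$$q_j=\tfrac14e^{2\pi\mathrm ij/m},\qquad\nu_j=q_{j-1}-q_j,\qquad\Lambda_j=\{h:\langle h+\nu_j,\nu_j\rangle=0\}.$$
Define $A_j(\zeta,h)=\{\mathrm i\Omega_j\zeta\}\times N_{\Lambda_j}(h)$, where $N_{\Lambda_j}$ is the normal cone of the line $\Lambda_j$. Its zero set is $\{0\}\times\Lambda_j$. Since $\sum_j\nu_j=0$, the infimum defining $\mathcal G$ is attained at $0$, and $|\nu_j|^2=\mathcal G^2/m$.

Let the second components of $w_n^j$ and $y_n^j$ be $2kq_j$ and $k(q_{j-1}+q_j)-\nu_j$. The latter lies on $\Lambda_j$. The second components of $a_n^j$ and $c_n^j$ are $2k\nu_j$ and $\nu_j$. Hence $a_n^j\in A_jy_n^j$ and $\|z_n\|=\Delta_0$. Moreover,
$$\|c^j\|^2+\tfrac14\|a^j\|^2-k\langle a^j,c^j\rangle=\frac{1+2k\vartheta_\omega+\vartheta_\omega^2}4\|\mathsf a^j\|^2-(k^2-1)|\nu_j|^2. \tag{21}$$
In both ranges of $\delta$,
$$m\beta(1+2k\vartheta_*+\vartheta_*^2)=1-\vartheta_*^2+2m\delta(k+\vartheta_*).$$
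So if $\Delta_0^2$ is below the right side of (12), then (21) is negative for small $\omega$, and (R) holds.

*The Minty case.* Take $\beta_j=1/m$, so that $\vartheta_\omega\to m\delta$. Keep the first components of $w_n^j$, and let the second be $\kappa q_j$. Define $y_n^j$ by $c_n^j=a_n^j/(2\kappa)$. Then (3) holds with equality.

Let $Z_j=\{p^j\}$ with $p^j=(0,-\nu_j)$. Again $|\nu_j|^2=\mathcal G^2/m$. The inner product of $a^j$ with $\frac12(w^{j-1}+w^j)$ is $-\frac12\vartheta_\omega\|\mathsf a^j\|^2$, so
$$2\kappa\langle a^j,y^j-p^j\rangle=\kappa^2|\nu_j|^2-(1+\kappa\vartheta_\omega)\|\mathsf a^j\|^2 .$$
This is positive for small $\omega$ whenever $\Delta_0^2(1+m\kappa\delta)<m\kappa^2\mathcal G^2$. Thus (Z) holds. ∎

We now realize the monotone example by Algorithm 1 itself. The rotation must be made attracting, so that it survives Steps 1 and 4.

**Theorem 4.** *Let $k>1$, $\delta\in[0,1)$ and $\chi\in(0,1)$. Put $\mu=1-1/k$ and $\rho^2=(k-1)/(k+1)$. Let $b_*$ be the right side of (19) with $d=1$ and $\vartheta=\min\{1,2\delta\}$.*

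*There is a problem in $\mathbb R^5$ satisfying Assumption 4, with $d=1$ and with $g(x,y)=\langle Fx,y-x\rangle$ monotone on $C$, that has the following property. For suitable initial data, and whenever $\sup_n(\alpha_n+\epsilon_n+|\delta_n-\delta|)$ is small enough, the orbit of Algorithm 1 is bounded, its step sizes are constant, and*
$$\|x_{n+1}-x_n\|\ge\chi b_*\qquad\text{for all }n\ge1.$$
*If $k$ is close enough to $1$, depending on $\chi$ and $\delta$, then $B$ can be chosen monotone on the whole space.*

*Proof.* Fix $\chi'\in(\chi,1)$ and put $\Delta_0=\chi'b_*/(1-\delta)$. Take $\Omega_1,\Omega_2,\vartheta_\omega,R$ from the monotone example with $m=2$ and small $\omega$. In $H=\mathbb C^2\times\mathbb R$, put
$$C=\{h=-\tfrac12\},\qquad C'=\{h=\tfrac12\},\qquad D=N_{C'},\qquad\Sigma=\{|\zeta_1|=|\zeta_2|=R,\ h=V/2\},$$
where for now $V=k$. Let $Y_2=Y_{\vartheta_\omega}(\Omega_2)$. Let $Y_1$ multiply $\zeta_l$ by $Y_\vartheta(\omega\beta_{1+l})$, with the state-dependent value $\vartheta=\vartheta_\omega+1-|\zeta_l|/R$. Define
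$$F(\zeta,h)=\begin{cases}(\mathrm i\Omega_1\zeta,\ V)&\text{on }C,\\(\zeta-Y_1(\zeta),\ h+\frac12)&\text{on }U,\end{cases}\qquad B(\zeta,h)=\begin{cases}(\mathrm i\Omega_2\zeta,\ 0)&\text{on }C',\\(\zeta-Y_2\zeta,\ \frac{V-1}2)&\text{on }U'.\end{cases}$$
Here $U$ is a small compact neighborhood of $\Sigma$, and $U'$ is a small compact neighborhood of its image under Step 2, which lies at height $-V/2$.

The two pieces of each domain are a positive distance apart. Both maps are therefore Lipschitz, and we extend them to $H$. They are monotone on $C$ and $C'$, respectively. The solution sets are $\{(0,-\frac12)\}$ and $\{(0,\frac12)\}$, so $d=1$.

Take $\gamma_1=r_1=1$ and $w=(\zeta,h)$ near $\Sigma$. Then $w-Fw\in C$, so $H_n=H$. Writing $t=(\zeta',h-V)$, Steps 2 and 3 give
$$s=(Y_1(\zeta),-\tfrac12),\qquad\zeta'=\zeta-\mathrm i\Omega_1Y_1(\zeta),\qquad v=(Y_2\zeta',\tfrac12),\qquad u=(\zeta'-\mathrm i\Omega_2Y_2\zeta',V/2).$$
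On $\Sigma$, these are the steps of the monotone example, so (3) holds strictly. Here $e_n=\|t_n-s_n\|^2$. For the chosen $\mu$ and $\rho$, inequality (3) says exactly that the two rules leave the step sizes unchanged. This persists near $\Sigma$.

Consider the map $\Phi:w\mapsto\delta w+(1-\delta)u$. It contracts $h-V/2$ by the factor $\delta$. Since $\partial_\vartheta\phi_\vartheta(x)=O(x^2)$, differentiating (20) in the parameter of the first step gives $(1-\delta)\omega^2(\beta_{1+l}^2+O(\omega))$. The induced map on $|\zeta_l|$ therefore fixes $R$, with derivative
$$1-\tfrac12(1-\delta)\omega^2\big(\beta_{1+l}^2+O(\omega)\big)\in(0,1).$$
Thus $\operatorname{dist}(\Phi w,\Sigma)\le q\operatorname{dist}(w,\Sigma)$ near $\Sigma$, for some $q<1$.

Start at $x_0=x_1\in\Sigma$. Near $\Sigma$,
$$w_{n+1}=\Phi w_n+O(\alpha_n+\epsilon_{n+1}+|\delta_n-\delta|).$$
If these parameters are small enough, the orbit stays as close to $\Sigma$ as we wish. Then $\|x_{n+1}-x_n\|$ stays as close as we wish to $(1-\delta)\Delta_0=\chi'b_*$. This proves the first claim.

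For the last claim, fix $\omega$ small enough that the first term on the right of (21) is at most $\chi'(k^2-1)/4$ for all $k\in(1,2]$. Let $\varsigma=k-1\downarrow0$, so that $R=O(\sqrt\varsigma)$, and now take $V=1-\varsigma^{3/4}$. The contribution of the heights to (21) becomes
$$\tfrac14(1+V^2)-\tfrac12kV=-\tfrac14(k^2-1)(1+o(1)).$$

Let $\mathsf L(h)$ equal $I-Y_2$ for $h\le-\frac14$, equal $\mathrm i\Omega_2$ for $h\ge\frac12$, and be affine in between. Each $\mathsf L(h)$ is a monotone linear map. On the set $\{\|\zeta\|\le2R,\ |h|\le1\}$, redefine
$$B(\zeta,h)=\Big(\varsigma^{1/8}\zeta+\mathsf L(h)\zeta,\ \ \frac{1-V}{1+V}\big(h-\tfrac12\big)\Big).$$
For points $x=(\zeta,h)$ and $x'=(\zeta',h')$ of this set,
$$\langle Bx-Bx',x-x'\rangle\ge\varsigma^{1/8}\|\zeta-\zeta'\|^2+\tfrac12\varsigma^{3/4}|h-h'|^2-MR\,\|\zeta-\zeta'\|\,|h-h'| .$$
Since $R^2=o(\varsigma^{7/8})$, the map $B$ is strongly monotone there for small $\varsigma$. So $I-\lambda B$ is nonexpansive there for some $\lambda>0$. Extending this nonexpansive map gives a monotone Lipschitz extension of $B$ to $H$. We still have $(0,\frac12)\in Z_2\subset C'$, so $d=1$.

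The height $V/2$ remains fixed and attracting. In the variable $\zeta/R$, the first components evolve by a map independent of $\varsigma$, plus a perturbation of size $O(\varsigma^{1/8})$. By the contraction above, they stay within $O(\varsigma^{1/8})$ of the torus $|\zeta_l|/R=1$, provided the outer parameters are small enough. The first term on the right of (21), and the displacement, therefore change by a factor $1+o(1)$. For small $\varsigma$, inequality (3) remains strict and the displacement remains above $\chi b_*$. ∎

## 6. Conclusion

For cyclic relative-error steps on solvable monotone problems, zero displacement is replaced by a positive level proportional to the gap between the solution sets. Under either condition of Theorem 2, we determined its optimal value for every number of problems, relative error and relaxation parameter. For Algorithm 1, Corollary 1 gives tolerances above which the stopping test must be met, and Theorem 4 shows that the monotone bound cannot be lowered for matched $\mu$ and $\rho$.

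Three questions remain open. We do not know whether (12) holds for unbounded orbits whose step sizes decrease infinitely often; only Theorem 1 covers that case. We have not determined the exact constant for unmatched tolerances, or for general bifunctions when $\delta>0$. For globally monotone $B$, we have proved exactness only in the limit of small tolerances.

## References

[1] A. O. E. Owolabi, O. K. Oyewole, H. A. Abass, and S. P. Moshokoa. A self-adaptive inertial subgradient extragradient method for approximating common solutions of bilevel equilibrium and inclusion problems in Hilbert spaces. *Eur. J. Pure Appl. Math.*, 19(1):6920, 2026.

[2] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.*, 148:318–335, 2011.

[3] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 38:431–446, 2000.

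[4] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, 473–504. Elsevier, 2001.

[5] H. H. Bauschke, J. M. Borwein, and A. S. Lewis. The method of cyclic projections for closed convex sets in Hilbert space. *Contemp. Math.*, 204:1–38, 1997.

[6] H. H. Bauschke. The composition of projections onto closed convex sets in Hilbert space is asymptotically regular. *Proc. Amer. Math. Soc.*, 131:141–146, 2003.

[7] H. H. Bauschke, V. Martín-Márquez, S. M. Moffat, and X. Wang. Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular. *Fixed Point Theory Appl.*, 2012:53, 2012.

[8] H. H. Bauschke and W. M. Moursi. On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. arXiv:1809.01196, 2018.

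[9] U. Kohlenbach. A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space. *Found. Comput. Math.*, 19:83–99, 2019.

[10] A. Sipoş. Quantitative inconsistent feasibility for averaged mappings. arXiv:2001.01513, 2020.

[11] H. H. Bauschke, P. L. Combettes, and S. Reich. The asymptotic behavior of the composition of two resolvents. *Nonlinear Anal.*, 60:283–301, 2005.

[12] Y. Censor and M. Zaknoon. Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529, 2018.

[13] E. Gorbunov, N. Loizou, and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*, 2022.

[14] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345, 1999.

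[15] Y. Feng, P. Li, I. Panageas, and X. Wang. Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. *UAI*, 2024. arXiv:2406.10605.

[16] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, 25–43. Kluwer, 1999.

[17] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.*, 20:2755–2787, 2010.
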